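# The Cost of Supply Credibility in Polymatroidal Service Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Commitment can force a marketplace operator to execute an auction faithfully, but it cannot force the operator to disclose its capacity. We consider $n$ single-parameter agents with independent, atomless, finite-mean priors, and an operator that privately knows the feasible polymatroid. A mechanism is *supply-credible* if understating the polymatroid is unprofitable at every bid profile. We study such mechanisms when they are dominant-strategy incentive-compatible (DSIC), individually rational and unsubsidised, and measure them by their worst ratio to the optimum over all polymatroids. The best revenue ratio that can be guaranteed for all priors is $(1+o(1))\ln\ln n/\ln n$. If the operator keeps all payments and agents are never paid, the best welfare ratio is $\Theta(\log\log n/\log n)$. Both impossibilities hold for partition matroids and i.i.d. regular priors, even with perfect commitment on execution. Both rates are attained by random posted prices that ignore the supply. Moreover, for *every* prior profile, such prices come within a factor of 42 of the best supply-credible revenue ratio.

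## 1 Introduction

An operator that both supplies a service market and runs its auction can cheat in two ways. It can misrepresent the bids, and it can misrepresent its capacity. Akbarpour and Li [1] formalised the first problem. Lovén et al. [2] extended their trilemma to polymatroids and resolved it by commitment.

For the second problem, [2] shows that withholding capacity can pay under the Vickrey–Clarke–Groves (VCG) mechanism, even with commitment. Its remedy keeps VCG and lowers the supplier's compensation until disclosure is dominant. It leaves open whether a different mechanism could make disclosure dominant while still paying the supplier a constant share of the optimal revenue. We show that the answer is no when the whole polymatroid is private:

> *For some i.i.d. regular priors, no individually rational, unsubsidised mechanism is simultaneously DSIC for agents, supply-credible, and able to pay the operator a constant fraction of the optimal revenue on every polymatroid.*

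As a running example, take an edge provider that connects customers to shared server pools and also holds dedicated links to some of them. Dedicated links remove congestion, and with it the competition that raises prices. The provider will disclose them only if it is paid as much as it would earn by hiding them. We show that on some bid profiles a truthful auction cannot raise that much. The mechanism must therefore also pay less to a provider that has no such links.

Write $\varepsilon_n=\ln\ln n/\ln n$. For independent, atomless priors with finite means, our contributions are:

1. *(The supply trilemma.)* For suitable i.i.d. regular priors, the revenue ratio of every supply-credible mechanism is at most $(1+o(1))\varepsilon_n$. If the operator keeps all payments and agents are never paid, a similar construction bounds the welfare ratio by $(e+o(1))\varepsilon_n$. The loss is unbounded even for a fixed Pareto prior (Theorem 1).

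2. *(A matching resolution.)* For all priors, random posted prices that ignore the supply achieve ratio $(1-o(1))\varepsilon_n$ for either objective (Theorem 2). Provided the prices are drawn outside the operator's control, these mechanisms are also credible against bid manipulation.

3. *(Optimality for every prior.)* For each prior profile, a supply-credible mechanism with revenue ratio $\rho$ can be replaced by such posted prices with ratio at least $\rho/42$ (Theorem 3). Bidding, multiple rounds, commitment and the supply report are together worth at most a constant factor in this guarantee.

Section 2 gives the background and Section 3 the results. Section 4 discusses earlier work and limitations.

## 2 Background

### 2.1 Polymatroidal Markets

A *rank function* $f$ on the agents $[n]$ is monotone and submodular with $f(\emptyset)=0$. Its polymatroid is $P(f)=\{x\ge0: x(S)\le f(S)\ \forall S\}$. We write $g\le f$ if $g(S)\le f(S)$ for all $S$. A *partition matroid* has rank $\sum_a\min\{|S\cap N_a|,k_a\}$, for disjoint sets $N_a$ and integers $k_a\ge0$.

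For weights $w\ge0$, the Edmonds greedy processes agents in decreasing weight and gives each its marginal rank. It attains [3]

$$W_f(w):=\max_{x\in P(f)}w\cdot x=\int_0^\infty f(S_z)\,dz,\qquad S_z=\{j:w_j\ge z\}.\tag{1}$$

Define the residual capacity $y_i(z)=f(S_z\cup\{i\})-f(S_z\setminus\{i\})$. It is nondecreasing in $z$ and does not depend on $w_i$. The greedy gives agent $i$ at least $y_i(w_i)$. The following is a polymatroid form of a standard inequality from price-of-anarchy analyses [4, 5].

**Lemma 1 (Residual capacity).** *For all $w,u\ge0$, with $y_i$ defined from $w$, we have $W_f(u)\le W_f(w)+\sum_i u_i\,y_i(u_i)$.*

*Proof.* Fix $x\in P(f)$ and $z>0$, and let $A=\{i:x_i>y_i(z)\}$. Submodularity gives $x(A)\le f(A\cup S_z)\le f(S_z)+\sum_{i\in A}y_i(z)$. Hence $\sum_i(x_i-y_i(z))^+\le f(S_z)$. Also $u_i(x_i-y_i(u_i))\le\int_0^\infty(x_i-y_i(z))^+dz$, because $y_i$ is nondecreasing. Sum over $i$ and apply (1). ∎

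### 2.2 Truthful Payments

Agent $i$ has utility $v_ix_i-p_i$. Throughout, values are independent, nonnegative and atomless, with finite means. Put $G_i(p)=\Pr[v_i\ge p]$ and $R_i(p)=pG_i(p)$. The function $R_i$ is continuous on $[0,\infty]$, with $R_i(0)=R_i(\infty)=0$. A prior is *regular* if revenue is concave in the sale probability.

Consider a DSIC, ex-post individually rational (IR) mechanism on $P(f)$, and fix the bids of all agents but $i$. By Myerson's characterisation [6], $x_i$ is nondecreasing in $i$'s bid, and $i$'s utility at value $v$ is its utility at $0$ plus $\int_0^vx_i$. So there is a measure $\nu$ of mass at most $f(\{i\})$ with $x_i(v)=\nu([0,v])$ at all but countably many $v$. For any atomless value distribution with survival function $G$, it follows that

$$\mathbb E[p_i]\le\int pG(p)\,d\nu(p).\tag{2}$$

Let $\mathrm{Rev}^*(f)$ be the supremum of expected revenue over DSIC, IR mechanisms for a known $f$. Let $\mathrm{Wel}^*(f)=\mathbb E\,W_f(v)$.

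## 3 Supply-Credible Mechanisms

### 3.1 Operator Model

The operator privately knows $f$ and has zero cost. It can report any $g\le f$. As in [2], an overstatement would be detected at delivery.

**Definition 1 (Market mechanism).** A *mechanism* $M$ maps each reported rank function $f$ and bid profile $b\ge0$, measurably in $b$, to an allocation $x\in P(f)$, payments $p$ and an operator compensation $T$. For each $f$ it is DSIC and IR for the agents, and

$$0\le T(f,b)\le\textstyle\sum_ip_i(f,b).$$

It is *retaining* if $p\ge0$ and $T=\sum_ip_i$. A randomised mechanism is identified with its expectation over its coins.

**Definition 2 (Supply credibility).** $M$ is *supply-credible* if $T(g,b)\le T(f,b)$ for all $g\le f$ and all $b$.

This is the dominant-strategy disclosure property of [2, Prop. 6], with a polymatroid in place of a scalar capacity. We measure performance by

$$\rho^{\rm R}(M)=\inf_{f\ne0}\frac{\mathbb E\,T(f,v)}{\mathrm{Rev}^*(f)},\qquad \rho^{\rm W}(M)=\inf_{f\ne0}\frac{\mathbb E[v\cdot x(f,v)]}{\mathrm{Wel}^*(f)}.$$

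**Remark 1 (Scope).** These definitions grant faithful execution. Take any IR, unsubsidised protocol, with any number of rounds, public broadcast or a trusted executor. An ex-post equilibrium of the agents and the operator induces a supply-credible mechanism, because an operator holding $f$ can act as if it held $g\le f$. Our impossibility arguments evaluate $M$ only at partition matroids.

### 3.2 Supply Trilemma

**Theorem 1 (Supply trilemma).** *The following hold as $n\to\infty$.*

*(a) There is an i.i.d. regular prior, depending on $n$, under which every supply-credible $M$ has $\rho^{\rm R}(M)\le(1+o(1))\varepsilon_n$.*

*(b) There is an i.i.d. Pareto prior, depending on $n$, under which every retaining supply-credible $M$ has $\rho^{\rm W}(M)\le(e+o(1))\varepsilon_n$.*

*(c) Fix $\alpha>1$ and let $G_i(p)=p^{-\alpha}$ for $p\ge1$. Every supply-credible $M$ has $\rho^{\rm R}(M)=O((\ln n)^{-1/\alpha})$. If $M$ is retaining, the same bound holds for $\rho^{\rm W}(M)$.*

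The proof uses a random supply.

**Definition 3 (Pool design).** A *pool design* has finitely many pools, indexed by distinct *target prices* $a>0$. It specifies cutoffs $\tau_a\ge0$ and probabilities $\pi_{ia}$ with $\sum_a\pi_{ia}\le1$. Independently of the values and of the other agents, agent $i$ joins pool $a$ with probability $\pi_{ia}$, and otherwise joins no pool. Let $N_a$ be the members of pool $a$, and set

$$m_a=\sum_i\pi_{ia}G_i(a),\qquad k_a=\lceil m_a\rceil,\qquad g(S)=\sum_a\min\{|S\cap N_a|,k_a\}.$$

Since $g$ is independent of $v$, we have $\rho^{\rm R}(M)\,\mathbb E\,\mathrm{Rev}^*(g)\le\mathbb E\,T(g,v)$, and likewise for welfare.

**Lemma 2 (Hidden pools).** *For every pool design and every supply-credible mechanism,*

$$\mathbb E\,T(g,v)\le\sum_ak_a\tau_a+\sum_i\sup_{p>0}\ p\sum_a\pi_{ia}G_i(\max\{p,\tau_a\}),\tag{3}$$

*whereas*

$$\mathbb E\,\mathrm{Rev}^*(g)\ge\sum_{a:\,m_a>0}a\,m_a\max\Big\{\frac12,\ 1-\frac1{2\sqrt{m_a}}\Big\}.\tag{4}$$

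*Proof.* Let $H$ be the set of pool members whose values exceed their pool's cutoff. Give agent $i$ the label $s_i=*$ if $i\in H$. Otherwise let $s_i$ name its pool, or record that it has none. Define

$$f_s(S)=|S\cap H|+\sum_a\min\{|S\cap(N_a\setminus H)|,k_a\}.$$

This partition matroid gives each agent of $H$ a dedicated unit. It depends only on $s$, so it does not record which pools those agents came from. Since $g\le f_s$, at every realisation

$$T(g,v)\le T(f_s,v)\le\textstyle\sum_ip_i(f_s,v).$$

*Agents outside $H$.* By IR, the agents of $N_a\setminus H$ together pay at most $k_a\tau_a$. Agents in no pool pay at most zero.

*Agents in $H$.* The pairs $(s_j,v_j)$ are independent across agents. Condition on these pairs for $j\ne i$, and on $s_i=*$. This fixes $f_s$ and $v_{-i}$, so agent $i$ faces a fixed truthful rule with allocation at most one. Its conditional value distribution is atomless, with survival function

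$$\sum_a\pi_{ia}G_i(\max\{p,\tau_a\})\Big/\Pr[s_i=*].$$

By (2), $\mathbb E[p_i\mathbf 1\{i\in H\}]$ is at most the $i$th supremum in (3). This proves (3).

For (4), post price $a$ in pool $a$ and serve up to $k_a$ accepting agents in index order. The number $X_a$ of acceptances is a sum of independent indicators with mean $m_a$. Thus

$$\mathbb E\min\{X_a,k_a\}\ge m_a-\tfrac12\mathbb E|X_a-m_a|\ge m_a-\tfrac12\sqrt{m_a}.$$

This is at least $m_a/2$ if $m_a\ge1$. If $m_a<1$, use $\Pr[X_a\ge1]\ge1-e^{-m_a}\ge m_a/2$. ∎

In the running example, $g$ is what a provider holding $f_s$ reports when it hides its dedicated links.

**Worked example.** For illustration, let values lie in $\{0,10,1000\}$, with $G(10)=10^{-3}$ and $G(1000)=10^{-6}$. One pool has $10^9$ agents and $10^3$ units. Another has $10^8$ agents and $10^5$ units. Prices of $1000$ and $10$ earn about $10^6$ from each pool.

Now give a dedicated link to every agent who accepts its pool's price. The report no longer says which pool a linked agent came from. Among linked agents, price $1000$ earns about $1.1\cdot10^6$ and price $10$ about $1.01\cdot10^6$. The other agents pay at most $10^4$. So the operator can be paid little more than one pool's revenue. The proof repeats this with about $1/\varepsilon_n$ pools.

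*Proof of Theorem 1.*

**Step 1 (The prior for part (a)).** For large $n$, put

$$C=\lceil\ln\ln n\rceil,\quad K=\lceil\ln n\rceil,\quad D=CK,\quad Q=CD,\quad L=\lfloor\ln n/\ln Q\rfloor-1.$$

Then $L=(1+o(1))/\varepsilon_n$ and $L=o(K)$.

Let $\hat R(q)$ interpolate linearly between the points $(Q^{-j},C^{-j})$, $j\ge0$. Its slope on $[Q^{-j},Q^{1-j}]$ is $D^j(C-1)/(Q-1)$, which increases with $j$ and is less than $D^{j-1}$. So $\hat R$ is concave and $\hat R(q)/q$ is strictly decreasing.

Let $G$ be the prior under which price $\hat R(q)/q$ sells with probability $q$. It is atomless, regular and supported on $[1,\infty)$, with $G(D^j)=Q^{-j}$. Its mean is at most $\sum_{j\ge1}D^jQ^{1-j}<\infty$. The slope bound gives

$$\hat R(uQ^{-j})\le C^{-j}(1+u/D)\qquad(j\ge1,\ 1\le u\le Q).\tag{5}$$

**Step 2 (The pools).** Let $B=D^{L+1}$. For $\ell=1,\dots,L$, create a pool with target $a=D^\ell$, membership probability $BC^\ell/n$, and cutoff given by $G(\tau_a)=KQ^{-\ell}$. The probabilities sum to at most $2BC^L/n\le Q^{L+1}/n\le1$.

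Here $k_a=m_a=B/a\ge D$, so (4) gives $\mathbb E\,\mathrm{Rev}^*(g)\ge(1-o(1))LB$. By (5), $\tau_a\le2a/K$. The first term of (3) is therefore at most $2LB/K=o(B)$.

**Step 3 (One price earns one pool's revenue).** In the second term of (3), prices below $1$ are dominated by $p=1$. For $p\ge1$, write $G(p)=uQ^{-j}$ with $j\ge1$ and $1\le u\le Q$. Summed over agents, the expression at $p$ is $B\sum_\ell h_\ell$, where

$$h_\ell=C^\ell p\min\{G(p),KQ^{-\ell}\}.$$

Using $p\le D^j$, $pG(p)\le C^{1-j}$ and (5), we get

$$\sum_{\ell\le j-2}h_\ell\le\frac2C,\qquad h_{j-1}\le\frac1C+\frac uQ,\qquad h_j\le\frac1C+\min\Big\{1,\frac Ku\Big\},\qquad\sum_{\ell>j}h_\ell\le\frac{2K}D=\frac2C.$$

On $[1,Q]$ we have $u/Q+\min\{1,K/u\}\le1+K/Q$. Hence $\sum_\ell h_\ell\le1+7/C$, and $\mathbb E\,T(g,v)\le(1+o(1))B$. This proves (a).

**Step 4 (Pareto priors).** Let $G(p)=p^{-\alpha}$ on $[1,\infty)$ and $\eta=\alpha-1$. Take new positive integers $K,L$, and put $B=K^22^L$. For $\ell=1,\dots,L$, create a pool with target $a=K2^\ell$, cutoff $2^\ell$ and membership probability $Ba^\eta/n$. This is a valid design whenever

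$$LK^{2+\eta}2^{\alpha L}\le n.\tag{6}$$

Now $k_a=m_a=B/a\ge K$. With $\kappa=1-1/(2\sqrt K)$, (4) gives $\mathbb E\,\mathrm{Rev}^*(g)\ge\kappa LB$. An agent served at price $a$ in the proof of (4) has mean value $a\alpha/\eta$. Hence $\mathbb E\,\mathrm{Wel}^*(g)\ge(\alpha/\eta)\kappa LB$.

In the second term of (3), pool $\ell$ contributes $BK^\eta(2^\ell/p)^\eta$ if $2^\ell\le p$, and $BK^\eta p/2^\ell$ otherwise. Summing the two geometric series gives

$$\mathbb E\,T(g,v)\le\frac{LB}K+BK^\eta\Big(2+\frac1{1-2^{-\eta}}\Big).$$

**Step 5 (From revenue to welfare).** Suppose $M$ is retaining, and fix $g$ and $v_{-i}$. Payments are nonnegative, so agent $i$'s utility at value $1$ is at most $x_i(1)\le x_i(v_i)$. Therefore

$$p_i\ge v_ix_i(v_i)-\int_1^{v_i}x_i(z)\,dz-x_i(v_i).$$

Under the Pareto prior the integral has expectation $\mathbb E[v_ix_i]/\alpha$. Summing over agents and using $\sum_ak_a\le B/K$, we obtain

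$$(\eta/\alpha)\,\mathbb E[v\cdot x]\le\mathbb E\,T(g,v)+B/K.$$

Thus $\rho^{\rm R}(M)$ in general, and $\rho^{\rm W}(M)$ for retaining $M$, are at most

$$\frac1\kappa\Big[\frac2K+\frac{K^\eta}L\Big(2+\frac1{1-2^{-\eta}}\Big)\Big].\tag{7}$$

For (b), take $K=\lceil\ln n\rceil$, $\eta=1/\ln K$ and $L=\lfloor(1-2\eta)\log_2n\rfloor$. The left side of (6) is at most $eLK^2n^{1-\eta}=o(n)$, and (7) equals $(e+o(1))\varepsilon_n$.

For (c), take $L=\lfloor(\log_2n)/(2\alpha)\rfloor$ and $K=\lceil L^{1/\alpha}\rceil$. Then (6) holds for large $n$, and (7) is $O(L^{-1/\alpha})$. ∎

**Corollary 1 (Any positive stake).** *Suppose payments are nonnegative and the operator instead earns $\phi\sum_ix_i+\lambda\sum_ip_i$, with fee $\phi\ge0$ and stake $\lambda>0$. If understatement never raises this income, the welfare bound of Theorem 1(b) holds for a rescaled Pareto prior.*

*Proof.* For matroids $g\le f$, total payments at $g$ exceed those at $f$ by at most $\phi n/\lambda$. So (3) holds for total payments with this extra term. Multiplying all values, targets and cutoffs by a large enough constant makes the term negligible. ∎

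At $\lambda=0$, VCG is efficient and understatement does not pay. The knife-edge in the stake found in [2] therefore separates full efficiency from a vanishing welfare guarantee.

### 3.3 Restoring Credibility via Posted Prices

**Definition 4 (Supply-blind pricing).** A price vector $r\in[0,\infty]^n$ is drawn from a distribution that depends only on the priors. The draw is outside the operator's control, and agent $i$ observes $r_i$. Agent $i$ *accepts* if $b_i\ge r_i$. The operator runs the greedy on the accepting agents in decreasing price, with ties broken by index, and collects $r_ix_i$ from each.

Let $Y_i=r_i$ if agent $i$ accepts, and $Y_i=0$ otherwise. The revenue is $W_f(Y)$. A lottery over supply-blind pricings is again a supply-blind pricing.

**Proposition 1 (Credibility on both sides).** *For every price draw, supply-blind pricing is DSIC, IR and retaining. No combination of understated supply and undetectable misexecution raises its revenue at any bid profile.*

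*Proof.* A bid determines only whether the agent accepts, and accepting is optimal when $v_i\ge r_i$. A deviation is undetectable if each agent's outcome is consistent with some honest run [1, 2]. In every honest run, a declining agent receives and pays nothing, and an accepting agent pays $r_i$ per unit. Any such outcome deliverable within $P(f)$ earns at most $W_f(Y)$. ∎

**Theorem 2 (Matching guarantees).** *For every prior profile, some supply-blind pricing has $\rho^{\rm R}\ge(1-o(1))\varepsilon_n$, and some supply-blind pricing has $\rho^{\rm W}\ge(1-o(1))\varepsilon_n$. The $o(1)$ terms depend only on $n$.*

The revenue analysis reduces to a condition on one agent at a time. It is a variant of the virtual-value bound of [6].

**Lemma 3 (Revenue comparison).** *Let $Z_1,\dots,Z_n$ be independent, nonnegative and integrable, and let $\beta_i\ge0$. Suppose that for each agent $i$, every price $p$ satisfies either $R_i(p)\le\beta_i$ or*

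$$\mathbb E(Z_i-z)^+\ge(p-z)G_i(p)\quad\text{for all }0\le z<p.\tag{8}$$

*Then $\mathrm{Rev}^*(f)\le\mathbb E\,W_f(Z)+\sum_if(\{i\})\beta_i$ for every $f$.*

*Proof.* Since $G_i(v_i)$ is uniform, we may realise $Z_i$ as $\zeta_i(G_i(v_i))$ with $\zeta_i\ge0$ nonincreasing. This leaves the joint law of $Z$ unchanged.

Suppose $p$ satisfies (8), which holds trivially for $z\ge p$. Let $q=G_i(p)>0$ and $z=\zeta_i(q)$. Then $Z_i\ge z$ when $v_i\ge p$, and $Z_i\le z$ otherwise. So

$$\mathbb E[Z_i\mathbf 1\{v_i\ge p\}]=\mathbb E(Z_i-z)^++zq\ge pq.$$

Hence $R_i(p)\le\mathbb E[Z_i\mathbf 1\{v_i\ge p\}]+\beta_i$ for every $p$. Given a DSIC, IR mechanism, fix $v_{-i}$ and integrate against the measure $\nu$ of (2). This gives $\mathbb E\,p_i\le\mathbb E[Z_ix_i]+f(\{i\})\beta_i$. Finally, $\sum_iZ_ix_i\le W_f(Z)$. ∎

*Proof of Theorem 2.* For large $n$, let $K=\ln n/(\ln\ln n)^2$ and $m=\lceil\ln n/\ln K\rceil$. Then $m=(1+o(1))/\varepsilon_n$ and $K=o(m)$. Choose $h_i$ with $G_i(h_i)=1/n$. The *brackets* $[h_iK^{-j},h_iK^{1-j}]$, $j=1,\dots,m$, cover $[h_i/n,h_i]$.

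If every agent $j$ is offered a price of at least $h_j$, then all agents other than $i$ decline with probability at least $(1-1/n)^{n-1}\ge1/e$. In that event $i$ receives $f(\{i\})$ on accepting.

**Step 1 (Revenue).** Independently for each agent, choose a uniformly random bracket and post a price that maximises $R_i$ in it. Let $\mathrm{Rev}_1$ be the expected revenue. Put $Z_i=mY_i$ and $\beta_i=\max_{p\ge h_i}R_i(p)\ge h_i/n$.

Prices outside $[h_i/n,h_i]$ satisfy $R_i(p)\le\beta_i$. For any other $p$, let $r$ be the price chosen in a bracket containing $p$. Then $mr\ge Kr\ge p$, so for $z<p$,

$$\mathbb E(Z_i-z)^+\ge\frac{mr-z}m\,G_i(r)=R_i(r)\Big(1-\frac z{mr}\Big)\ge R_i(p)\Big(1-\frac zp\Big).$$

This is (8). Posting instead the prices that attain $\beta_i$ earns $\mathrm{Rev}_2\ge e^{-1}\sum_if(\{i\})\beta_i$. By Lemma 3, $\mathrm{Rev}^*(f)\le m\,\mathrm{Rev}_1+e\,\mathrm{Rev}_2$. Mixing the two pricings in proportion $m:e$ gives ratio at least $1/(m+e)$.

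**Step 2 (Welfare).** Independently for each agent, post the lower endpoint of a uniformly random bracket. Let $\mathrm{Wel}_1$ be the expected welfare. Put $\tilde v_i=v_i\mathbf 1\{h_i/n\le v_i\le h_i\}$, and define $y_i$ from the weights $Y$.

Fix $v$ and the other agents' prices. If $\tilde v_i>0$, then with probability at least $1/m$ agent $i$'s price lies in $[v_i/K,v_i]$. In that case it receives at least $y_i(v_i/K)$. Lemma 1 with $u=\tilde v/K$ now gives

$$\mathbb E\,W_f(\tilde v)\le K\,\mathbb E\,W_f(Y)+\mathbb E\sum_i\tilde v_i\,y_i(\tilde v_i/K)\le(K+m)\,\mathrm{Wel}_1,$$

where we used that revenue is at most welfare.

Let $\mathrm{Wel}_2$ be the expected welfare from posting the prices $h_i$. Since $h_i/n\le\mathbb E[v_i\mathbf 1\{v_i\ge h_i\}]$,

$$\mathbb E\,W_f(v-\tilde v)\le2\sum_if(\{i\})\,\mathbb E[v_i\mathbf 1\{v_i\ge h_i\}]\le2e\,\mathrm{Wel}_2.$$

As $W_f$ is subadditive, a mixture achieves ratio at least $1/(m+K+2e)$. ∎

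A fair coin between the two mechanisms gives half of both guarantees at once.

**Remark 2 (Pairwise compatibility).** Without supply credibility, Myerson's mechanism and VCG are optimal for their objectives. Without a constant ratio, Proposition 1 gives DSIC and supply credibility.

Without DSIC, constant welfare returns. Let $f$ be drawn independently of the values from a commonly known finite distribution, and keep it hidden while agents bid. The pay-as-bid greedy earns $W_f(b)$, so understatement never pays. By bidding $v_i/2$, agent $i$ can secure utility $(v_i/2)\,y_i(v_i/2)$. Lemma 1 with $w=b$ and $u=v/2$ shows that every Bayes–Nash equilibrium has welfare at least $\frac12\mathbb E\,\mathrm{Wel}^*(f)$. This is the usual smoothness argument [5]. The proof of Theorem 1(b) rules out this same averaged guarantee for retaining, supply-credible DSIC mechanisms.

### 3.4 Posted Prices Are Near-Optimal for Every Prior

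Theorems 1 and 2 match at the worst priors. An elaborate mechanism might still do far better than posted prices at other priors. The next theorem excludes this for revenue, without assuming symmetry or regularity.

**Theorem 3 (Reduction to posted prices).** *Fix any $n$ and any independent, atomless priors with finite means. For every supply-credible mechanism $M$ there is a supply-blind pricing $M'$ with $\rho^{\rm R}(M')\ge\rho^{\rm R}(M)/42$.*

We try to give each agent one price distribution that works at every level of scarcity. Where this fails, duality supplies a pool design. If it fails for too many agents, that design contradicts the guarantee of $M$.

*Proof.* Assume $\rho=\rho^{\rm R}(M)>0$. Note that $\rho\le1$, and put $c=\rho/17$.

**Step 1 (Covering distributions).** Call $2^j$, $j\in\mathbb Z$, a *grid price*. A grid price $a$ is a *record* for agent $i$ if $R_i(a)>0$ and $R_i(a)\ge R_i(a')$ for all grid prices $a'>a$.

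Since $R_i(\infty)=0$, each grid price with positive revenue has a record at or above it with at least the same revenue. Since $R_i(0)=0$, only finitely many records lie below any bound.

A probability measure $\mu$ on $[0,\infty]$ *covers* the record $a$ if

$$\int_{[ca,\infty]}R_i\,d\mu\ge c\,R_i(a).\tag{9}$$

Let $t_i$ be the least record such that no single measure covers all records up to and including $t_i$. If there is none, put $t_i=\infty$.

Some measure $\mu_i$ covers all records below $t_i$. For finite $t_i$ this follows from minimality. For $t_i=\infty$ it follows from weak compactness: the function $R_i\mathbf 1_{[ca,\infty]}$ is bounded and upper semicontinuous, so each condition (9) is closed.

**Step 2 (Few agents fail at any one price).** We claim that for every grid price $t$,

$$\sum_{i:\,t_i=t}G_i(t)<1.\tag{10}$$

Suppose not. Let $I=\{i:t_i=t\}$ and $B=\sum_{i\in I}R_i(t)$, so that $B\ge t$.

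For $i\in I$ and $p\ge0$, form the vector with coordinates $R_i(p)\mathbf 1\{p\ge ca\}/R_i(a)$, indexed by $i$'s records $a\le t$. By the definition of $t_i$, the convex hull of these vectors is disjoint from $\{u:u_a\ge c\ \forall a\}$. Separating the two convex sets gives weights $\omega_{ia}\ge0$, summing to one, such that

$$\Psi_i(p):=R_i(p)\sum_{a:\,ca\le p}\frac{\omega_{ia}}{R_i(a)}\le c\qquad\text{for all }p.$$

Create a pool for each record $a\le t$ of an agent in $I$. Set $\tau_a=2ca$. Set $\pi_{ia}=\omega_{ia}R_i(t)/R_i(a)$ when $i\in I$ and $a$ is a record for $i$, and $\pi_{ia}=0$ otherwise. The record property gives $R_i(t)\le R_i(a)$, so $\sum_a\pi_{ia}\le1$. Moreover,

$$\sum_aa\,m_a=B,\qquad\sum_aa\,k_a\le B+2t\le3B.$$

So $\mathbb E\,\mathrm{Rev}^*(g)\ge B/2$ by (4), and the first term of (3) is at most $6cB$.

For the second term, fix $i\in I$ and $p>0$. Pools with $\tau_a\le2p$ contribute at most $R_i(t)\Psi_i(p)$. For $k\ge1$, pools with $2^kp<\tau_a\le2^{k+1}p$ satisfy $ca\le2^kp$ and $pG_i(\tau_a)\le2^{-k}R_i(2^kp)$. They contribute at most $2^{-k}R_i(t)\Psi_i(2^kp)$. Agent $i$'s supremum is therefore at most $2cR_i(t)$.

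Hence $\rho B/2\le\mathbb E\,T(g,v)\le8cB$. This gives $\rho\le16c<\rho$, a contradiction.

**Step 3 (Covered prices).** Let $M_1$ post independent prices $r_i\sim\mu_i$, with expected revenue $\mathrm{Rev}_1$. We apply Lemma 3 with $Z_i=2Y_i/c$ and $\beta_i=2R_i(t_i)$.

Take $p$ with $R_i(p)>0$. Round it down to the grid and pass to a record as in Step 1. This gives a record $a>p/2$ with $R_i(p)\le2R_i(a)$. If $a\ge t_i$, then $R_i(p)\le2R_i(t_i)=\beta_i$.

Otherwise $\mu_i$ covers $a$. Every $r\ge ca$ has $2r/c>p$, so for $z<p$,

$$\mathbb E(Z_i-z)^+\ge\frac2c\Big(1-\frac zp\Big)\int_{[ca,\infty]}R_i\,d\mu_i\ge2R_i(a)\Big(1-\frac zp\Big)\ge(p-z)G_i(p).$$

Lemma 3 now gives, for every $f$,

$$\mathrm{Rev}^*(f)\le\frac2c\,\mathrm{Rev}_1+2\sum_if(\{i\})R_i(t_i).\tag{11}$$

**Step 4 (Uncovered prices).** Let $M_2$ post the prices $t_i$, with expected revenue $\mathrm{Rev}_2$. Let $A_t$ be the set of accepting agents whose price is $t$. Splitting the integral (1) over the intervals $(t/2,t]$ shows that the revenue is at least $\sum_t(t/2)f(A_t)$.

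Fix $s\ge0$. We have $f(A_t)>s$ whenever $A_t$ contains an agent with $f(\{i\})>s$. By (10), independence, and $1-e^{-u}\ge u/2$ on $[0,1]$,

$$\Pr[f(A_t)>s]\ge\frac12\sum_{i:\,t_i=t,\ f(\{i\})>s}G_i(t).$$

Integrating over $s$ and summing over $t$ gives $\mathrm{Rev}_2\ge\frac14\sum_if(\{i\})R_i(t_i)$.

With (11), this yields $\mathrm{Rev}^*(f)\le(34/\rho)\,\mathrm{Rev}_1+8\,\mathrm{Rev}_2$. Neither pricing depends on $f$. Mixing them in proportion $34/\rho:8$ gives ratio at least $1/(34/\rho+8)\ge\rho/42$. ∎

## 4 Discussion

### 4.1 Related Work

**Strategic supply.** Our question comes from the integrator analysis of Lovén et al. [2], which fixes VCG and a scalar capacity. Definition 2 is also the polymatroid counterpart of the *goods revenue monotonicity* of Muto and Shirata [7]. They show that this property conflicts with strategy-proofness, participation and exact efficiency in combinatorial auctions. Theorems 1 and 2 go beyond exact impossibility and determine the approximation loss. Revenue monotonicity in the *bidders* is a related requirement, studied by Rastegari et al. [8] and quantified by Goel and Khani [9].

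**Credible auctions.** Commitment gives credible optimal auctions for strongly regular priors, both for one item [10] and for matroids [11]. Banchio, Skrzypacz and Yang [12] show that a privately known cost defeats static credible optimal auctions, while the English auction survives. These results compare the seller's expected profits. Our impossibility uses the realisation-wise standard of [2] and covers dynamic formats as well.

**Posted prices.** Hagerty and Rogerson [13] show that dominant-strategy, budget-balanced bilateral trade essentially reduces to random posted prices when the seller's cost is private. Theorem 3 is an approximate analogue for many buyers, in which the cost is known and only capacity is private. For a known matroid, posted prices earn a constant fraction of the optimal revenue [14, 15]. Offering one price to each agent and then choosing among acceptances is the single-price clock format of Feldman et al. [16], whose prices depend on the constraint. Random geometric prices and equal-revenue lower bounds are standard tools from digital-goods auctions [17].

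**Unknown supply.** Babaioff, Blumrosen and Roth [18] study identical items that arrive online, without value priors and with payment due on allocation. They prove an $\Omega(\log\log n)$ welfare loss, and $\Omega(\log n/\log\log n)$ under an envy-freeness condition. Their supply is not strategic. Our mechanisms see the entire report and know the priors, and the loss comes from the supplier's incentives.

### 4.2 Practical Implications

Verifying a transcript and auditing capacity solve different problems. If disclosure must be dominant and the topology is unrestricted, transcript verification improves the revenue ratio by at most a constant factor over posted prices.

Supply-blind pricing also accommodates several integrators. Suppose each controls some capacities of a routed network and receives a fixed share of the revenue. Full disclosure is then dominant for each of them, because $W_f(Y)$ is nondecreasing in every capacity.

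### 4.3 Limitations

Supply credibility is a dominant-strategy requirement. It suits an operator that can withdraw capacity after seeing bids, or whose knowledge of demand is unknown to the designer. If the operator reports before bidding and knows only the prior, Myerson's mechanism already makes disclosure optimal in expectation.

Our ratios are worst cases over supply. Theorem 3 compares these ratios and does not compare revenues at each $f$. The impossibility uses a rich family of reports and does not cover a single private scalar. The welfare bound needs an operator with a stake in nonnegative payments. The positive results need known priors and a price draw that the operator cannot bias.

### 4.4 Future Directions

The leading constant for welfare lies between $1$ and $e$, and we have not determined it. We also do not know whether Theorem 3 has a welfare analogue. A further question is how the loss depends on the number of private capacities, for example when the dependency tree is public.

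## 5 Conclusion

When the feasible polymatroid is private and disclosure must be dominant, the best revenue guarantee over independent priors is $(1+o(1))\ln\ln n/\ln n$. The best welfare guarantee has the same order when the operator keeps the payments and agents are never paid. Supply-blind prices attain both rates. For revenue, they are within a constant factor of the best supply-credible guarantee at every prior profile in our model.
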